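# The Deterministic Approximability of Sequential Linear Contracts on Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contracts for an agent who probes costly actions one at a time and then returns an independent set of a matroid. The outcomes are independent, and the matroid has $n$ elements and is given by an independence oracle. Pashkovich, Skitsko and Xing introduced this model and gave randomized approximation schemes for two special cases. We determine what is possible without randomness. For every sufficiently large fixed $k$, the best approximation ratio of a deterministic algorithm making $O(n^k)$ oracle calls is $n^{1+\Theta(1/k)}$. In particular, ratio $O(n^{1+\varepsilon})$ is achievable in deterministic polynomial time for every fixed $\varepsilon>0$, and ratio $n^{1+o(1)}$ is not. In the same oracle model, neither of the two special cases has a deterministic FPTAS.

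## 1 Introduction

A mining company hires a prospector to test candidate sites and to recommend some of them for development. Each test costs the prospector effort and reveals the value of one site. The company cannot observe the tests, so it promises the prospector a fixed share of the value of the recommended sites. Not every combination of sites can be developed, and the company learns which combinations are feasible only by submitting them to a planning tool.

A larger share makes more tests worthwhile. Whether an additional test benefits the company depends on how likely it is that earlier discoveries have already ruled out the site. Pashkovich, Skitsko and Xing [PSX26] formalized this dependence for matroid constraints, and their approximation schemes estimate the relevant probabilities by sampling. We ask how well the company can do without sampling.

### 1.1 Sequential Model Description

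**Input.** We are given a matroid $\mathcal M=(E,\mathcal I)$ with $|E|=n$ through an independence oracle. Each $i\in E$ has a cost $c_i\ge0$ and a random value $X_i\ge 0$. The values are independent. Their distributions have finite support and are listed explicitly, and all numbers are rational.

**Decisions and utilities.** The principal announces a linear contract $\alpha\in[0,1]$. The agent adaptively probes elements, paying $c_i$ to see $X_i$, and returns an independent set of probed elements. The *reward* is the total value of this set. The agent receives an $\alpha$ fraction of it and the principal keeps the rest.

The agent maximizes expected payment minus expected cost and breaks ties in the principal's favor. Let $U_P(\alpha)$ be the principal's resulting expected utility, and let $\mathrm{OPT}:=\max_\alpha U_P(\alpha)$.

**Notation.** We write $\operatorname{rank}(A\mid W):=\operatorname{rank}(A\cup W)-\operatorname{rank}(W)$. A set $A$ is *independent over $W$* if $\operatorname{rank}(A\mid W)=|A|$, and *dependent over $W$* otherwise.

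### 1.2 Our Results

**Problem 1 (OLCPM [PSX26]).** Given the input above, find a contract $\alpha$ that maximizes $U_P(\alpha)$.

An algorithm has *ratio* $\varrho$ if its output always satisfies $U_P(\alpha)\ge \mathrm{OPT}/\varrho$. Our main result is an unconditional lower bound, which allows unlimited computation between oracle calls.

**Theorem 1.** Let $k\geq 1$ be an integer and let $\delta:=1/(640(k+1))$. For infinitely many $n$, no deterministic algorithm making at most $n^k$ oracle calls has ratio $n^{1+\delta}$ on $n$-element instances of OLCPM. This holds even if each $X_i$ has only one nonzero value and the input has $O(n^2\log n)$ bits.

The excess $1/k$ in the exponent is correct up to a constant factor.

**Theorem 2.** For every fixed $\varepsilon\in(0,1]$, OLCPM has a deterministic polynomial-time algorithm with ratio $O_\varepsilon(n^{1+\varepsilon})$ that makes $O_\varepsilon(n^{O(1/\varepsilon)})$ oracle calls.

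Theorem 5 of [PSX26] gives an FPRAS in two cases. In the first, the largest products of a value and its probability are within a polynomial factor across elements. In the second, each element has one nonzero value and there are constantly many values in total. The instances in the next theorem belong to both cases.

**Theorem 3.** No deterministic algorithm making polynomially many oracle calls has ratio $1+1/(16n)$ for OLCPM, even if $X_i\in\{0,1\}$ and $\Pr[X_i=1]\ge 1/n$ for all $i$. Hence neither special case admits a deterministic FPTAS in the oracle model.

Theorem 2 rests on the following statement about matroids. We call the set $F$ in it a *protected set*.

**Theorem 4.** Fix an integer $\ell\ge8$. Let $S\subseteq E$, let $T$ contain each $i\in S$ independently with a given probability $p_i$, and let $\lambda:=\sum_{i\in S}p_i$. In deterministic polynomial time, with $O_\ell(n^{O(\ell)})$ oracle calls, one can find $F\subseteq S$ such that

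1. $|F|\le L\lambda$, for an explicit $L=O_\ell(n^{4/\ell}\log n)$;
2. $\Pr[e\in\operatorname{span}(F\cup T)]\le 1/2$ for every $e\notin S\cup\operatorname{span}(F)$.

### 1.3 Our Techniques

For the lower bounds, we answer all queries according to a uniform matroid and wait for the algorithm's contract. Each contract earns almost all of its utility from one group of elements, and one group is far more profitable than the others. The elements of the smallest probability earn little in any matroid. If the algorithm selects any other group, we plant constant-size dependencies that make this group almost surely spanned, without changing any answer.

For the upper bound, we show that constant-size structures are the only obstacle once the probabilities are increased by a small polynomial factor. If $e$ is likely to be spanned, then contracting some set $K$ creates many small circuits, which we call *ears*. The algorithm never finds $K$. It uses a small sample space to assemble candidate ears piece by piece, and it enlarges $F$ until no such $K$ can exist.

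### 1.4 Related Work

**Sequential contracts.** Ezra, Feldman and Schlesinger [EFS24] introduced the rank-one model and computed its optimal linear contract in polynomial time. The paper [PSX26] reduces OLCPM to matroid unreliability, which gives exact algorithms for uniform and laminar matroids. Our instances use geometrically growing values, as in [PSX26, Section 5.1] and earlier in [DRT19]. Section 6 works with one common threshold for all elements, as does the pricing of Pandora's boxes in [CCDH26].

**Oracle lower bounds.** Exact evaluation is known to need superpolynomially many calls, both for the expected rank of a random set [DRVY11] and for the principal's utility [PSX26]. Those constructions change the value only slightly. In a different, multi-agent model, [FSS26] rules out an FPTAS for weighted matroid rank rewards.

The paper [PSX26] also states reductions from unreliability to OLCPM. They split an element of probability $p$ into parallel copies of probability at most $p'$, where $p'$ is exponentially small. This takes at least $p/p'$ copies, so we could not confirm that these reductions are polynomial, and we do not use them. Apart from what they would imply, we know of no earlier inapproximability result for OLCPM.

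Our matroids combine truncation and expansion, following Balcan and Harvey [BH18], with the count "elements minus relations" of Hrushovski [Hru93]. Choosing the instance after seeing the queries is classical, for example in volume computation [BF87].

**Protected sets and thresholds.** Feldman, Svensson and Zenklusen [FSZ16, FSZ25] build online contention resolution schemes by repeatedly contracting elements that are likely to be spanned, and they identify these elements from random samples. Theorem 4 is a deterministic counterpart of that step. The principle that slow growth has a local cause comes from Friedgut and Bourgain [Fri99]. Our covers and thin families adapt the covers and spread families of the threshold literature; see [FKNP21].

## 2 Grades, Surrogates and Best Responses

For $\alpha\in(0,1]$, the *grade* $\tau_i(\alpha)$ is the solution of $\mathbb E[(\alpha X_i-\tau_i(\alpha))^+]=c_i$, and it is $+\infty$ if $c_i=0$. The *surrogate* is $Y_i(\alpha):=\min\{\alpha X_i,\tau_i(\alpha)\}$.

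**Proposition 5 ([Sin18]; see [PSX26, Section 2]).** Fix $\alpha\in(0,1]$ and an order on $E$ for breaking ties. There is a strategy, called FRUGAL, that maximizes the agent's utility. It returns the set built by the matroid greedy algorithm from the elements with $Y_i(\alpha)\ge0$, scanned by nonincreasing $Y_i(\alpha)$ with ties broken by the given order. The agent's utility is $\mathbb E[\max_{J\in\mathcal I}\sum_{j\in J}Y_j(\alpha)]$.

The next lemma lets us avoid describing how the agent breaks ties.

**Lemma 1.** Let $\alpha<1$. The expected reward of the agent's best response to $\alpha$ is

1. at least that of FRUGAL at $\alpha$ with any tie-breaking order, if $\alpha>0$;
2. at most that of FRUGAL at any $\alpha'\in(\alpha,1]$.

*Proof.* Part 1 holds because ties favor the principal. For part 2, let $(R,C)$ and $(R',C')$ be the expected rewards and costs of the two strategies. Adding $\alpha R-C\ge\alpha R'-C'$ and $\alpha'R'-C'\ge\alpha'R-C$ gives $R'\ge R$. ∎

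## 3 Hiding Dependencies from the Queries

We first turn a sparse set system into a matroid. Consider a finite list of nonempty subsets of $E$, called *edges*. Let $h(A)$ be the number of edges contained in $A$, counted with multiplicity. The function $h$ is monotone and supermodular.

For a positive integer $r$, call $I\subseteq E$ *free* if $|I|\le r$ and
$$h(I\cup U)\le|U|\quad\text{for all }U\subseteq E\setminus I\text{ with }|U|\le r.$$

**Lemma 2.** Suppose that $h(A)\le r$ whenever $|A|\le3r$, and that some set is free. Then the free sets are the independent sets of a matroid. In this matroid, every element of an edge is spanned by the rest of that edge.

*Proof.* Subsets of free sets are free, because $h(I'\cup U)\le h(I\cup(U\setminus I))$ for $I'\subseteq I$.

Fix a free set $I$ with $|I|<r$. Call $U\subseteq E\setminus I$ *tight* if $h(I\cup U)=|U|\le r$. The empty set is tight. If $U$ and $U'$ are tight, then
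$$r\ \ge\ h(I\cup U\cup U')\ \ge\ |U|+|U'|-h(I\cup(U\cap U'))\ \ge\ |U\cup U'|,$$
so $U\cup U'$ is tight. Let $U_I$ be the largest tight set.

If $y\notin I$ and $I+y$ is not free, then $r\ge h((I+y)\cup U)\ge|U|+1$ for some $U$ disjoint from $I+y$. Thus $U+y$ is tight and $y\in U_I$.

Let $J$ be free with $|J|>|I|$, and suppose that no element of $J\setminus I$ extends $I$. Then $J\subseteq I\cup U_I$. The set $U:=(I\cup U_I)\setminus J$ satisfies $|U|<|U_I|=h(J\cup U)$, which contradicts the freeness of $J$. So the free sets form a matroid.

Finally, let $A$ be an edge, let $y\in A$, and let $I$ be a basis of $A-y$. If $|I|=r$, then $I$ spans $y$. Otherwise $A-y\subseteq I\cup U_I$. If $y\in U_I$, then $U_I-y$ witnesses that $I+y$ is not free. If $y\notin U_I$, then $U_I$ witnesses it, because adding $y$ completes the edge $A$. ∎

The next lemma makes a set $D$ almost surely spanned by a random set, while keeping polynomially many prescribed sets independent.

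**Lemma 3.** Fix an integer $k\ge1$ and $\gamma\in(0,1/10]$ with $1/\gamma$ integral, and put $\ell:=4k/\gamma$. Let $N$ be sufficiently large, with $r:=N^{0.9}$ and $v:=rN^\gamma$ integral. Let $V,D\subseteq E$ be disjoint and nonempty with $|V|=v$. Let $\mathcal Q$ be a nonempty family of at most $N^k$ subsets of $E$, each of size at most $r$. Suppose that $\sqrt N\le\lambda\le r$ and
$$|D|\,(r/\lambda)^\ell\le rN^{-4\gamma}.\tag{1}$$
Let $T$ contain each element of $V$ independently with probability $\lambda/v$. Then there is a matroid on $E$ of rank at most $r$ in which all sets of $\mathcal Q$ are independent and $\mathbb E[\operatorname{rank}(D\mid T)]\le N^{-4}$.

*Proof.* For each $e\in D$, draw $s:=\lceil(2v/\lambda)^\ell\ln^2N\rceil$ independent uniform tuples from $V^\ell$. Discard a tuple if some $Q\in\mathcal Q$ contains at least $\ell/2$ of its entries. For every remaining tuple, form an edge from its entries and $e$.

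By (1), the expected number of drawn tuples inside a fixed $3r$-subset of $V$ is
$$\mu:=|D|s(3r/v)^\ell\le 2\cdot6^\ell\, rN^{-4\gamma}\ln^2N=o(rN^{-3\gamma}).$$
We show that each of three properties holds with probability $1-o(1)$. We use the bound $\binom vj\le(3v/j)^j$, and the fact that a binomial variable of mean $a$ is at least $j$ with probability at most $(3a/j)^j$.

*Sparsity.* The probability that some $3r$-subset of $V$ contains at least $r$ tuples is at most $N^{3\gamma r}(3\mu/r)^r=o(1)$. Otherwise $h(A)\le r$ whenever $|A|\le3r$.

*The sets of $\mathcal Q$ are free.* No remaining tuple lies inside a set $Q\in\mathcal Q$. Fix $Q$ and $U\subseteq V\setminus Q$ with $|U|=j\in[1,r]$. A remaining tuple inside $Q\cup U$ has at least $\ell/2$ entries in $U$. The expected number of drawn tuples of this form is at most
$$|D|s\,2^\ell(j/v)^{\ell/2}(2r/v)^{\ell/2}\le2^\ell\mu\,(j/r)^{\ell/2}.$$
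Hence the probability that some such $Q\cup U$ contains at least $|U|$ remaining tuples is at most
$$N^k\sum_{j=1}^r\Big(9\cdot2^\ell\,\frac{\mu N^\gamma}{r}\,(j/r)^{\ell/2-2}\Big)^j\le N^k\sum_{j=1}^r\Big(\tfrac12(j/r)^{\ell/2-2}\Big)^j .$$
Splitting the sum at $j=\sqrt r$ bounds this by $N^k(r^{-(\ell/4-1)}+2^{1-\sqrt r})$. This is $o(1)$, since $\ell/4-1\ge9k$. Outside this event, every $Q\in\mathcal Q$ is free.

*The set $D$ is covered.* Call $T$ *typical* if $|T|\ge\lambda/2$ and $|T\cap Q|\le2\lambda N^{-\gamma}$ for all $Q\in\mathcal Q$. We have $\mathbb E|T\cap Q|\le\lambda N^{-\gamma}$ and $\lambda N^{-\gamma}\ge N^{0.4}$. By Chernoff's bounds, $T$ is typical with probability $1-N^{-\omega(1)}$.

Fix a typical $T$. A uniform tuple lies in $T$ with probability at least $(\lambda/(2v))^\ell$. Given that it does, it is discarded with probability at most
$$N^k2^\ell(4N^{-\gamma})^{\ell/2}=4^\ell N^{-k}\le1/2.$$
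So a given $e\in D$ has no remaining tuple in $T$ with probability at most $\exp(-\frac12\ln^2N)$. Since $|D|\le N$, the expected number of such elements $e$, over the tuples and $T$, is $N^{-\omega(1)}$. By Markov's inequality, for a $1-o(1)$ fraction of the choices of tuples, the expectation over $T$ alone is at most $N^{-4}$.

Fix tuples with all three properties and apply Lemma 2. Every $e\in D$ with a remaining tuple in $T$ is spanned by $T$, which gives the bound on $\mathbb E[\operatorname{rank}(D\mid T)]$. ∎

## 4 Lower Bounds for OLCPM

### 4.1 General Instances

Partition $E$ into *levels* $E_1,\dots,E_b$, all of which are singletons except possibly $E_b$. Fix $\Lambda\ge2$ and probabilities $p_i>0$. For $i\in E_j$, let $X_i=\Lambda^j$ with probability $p_i$ and $X_i=0$ otherwise, and let $c_i:=p_i(\Lambda^j-1)$. Define
$$T_j:=\{i\in E_j:X_i>0\},\qquad \rho_j:=\mathbb E[\operatorname{rank}(T_j\mid T_1\cup\dots\cup T_{j-1})].$$
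The next lemma says that choosing a contract amounts to choosing a level.

**Lemma 4.** For every matroid on $E$ we have $\mathrm{OPT}\ge\max_j\rho_j$. For every $\alpha$ there is a level $j(\alpha)$, not depending on the matroid, such that $U_P(\alpha)\le\rho_{j(\alpha)}+2/\Lambda$.

*Proof.* Let $\alpha\in(0,1)$ and $i\in E_j$. If $(1-\alpha)\Lambda^j>1$, then $\tau_i(\alpha)<0$. Otherwise $\tau_i(\alpha)=1-(1-\alpha)\Lambda^j$, and $Y_i(\alpha)$ equals $\tau_i(\alpha)$ if $X_i>0$ and $0$ if $X_i=0$. So the nonnegative grades strictly decrease with the level.

At $\alpha=1-\Lambda^{-j}$, break ties in favor of level $j$. Then FRUGAL returns $\operatorname{rank}(T_j\mid T_1\cup\dots\cup T_{j-1})$ elements of value $\Lambda^j$, provided that zero-valued elements of level $j$ are not accepted. To ensure this, use the strategy that FRUGAL follows at all contracts slightly above $\alpha$. By continuity it is also optimal for the agent at $\alpha$. Since ties favor the principal, $U_P(\alpha)\ge\rho_j$.

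Now let $\alpha$ be arbitrary. If $\alpha=1$, then $U_P(\alpha)=0$, and the same holds for $\alpha<1-1/\Lambda$ by Lemma 1. In these cases put $j(\alpha):=1$. Otherwise let $j=j(\alpha)$ be the highest level with $(1-\alpha)\Lambda^j\le1$. For $\alpha'$ slightly above $\alpha$, levels $1,\dots,j$ have positive grades and all other levels have negative grades. Lemma 1 gives
$$U_P(\alpha)\le\Lambda^{-j}\Big(\Lambda^j\rho_j+\sum_{1\le j'<j}\Lambda^{j'}\Big)\le\rho_j+2/\Lambda .\qquad∎$$

*Proof of Theorem 1.* Let $N$ be a large power of $2^{1/\delta}$, and put $r:=N^{0.9}$ and $\Lambda:=N^4$. The ground set consists of three parts.

| Part | Size | Probability $p_i$ | Levels |
|---|---|---|---|
| $S$ | $N$ | $p:=N^{-0.1-8\delta}$ | the lowest, one per element |
| $B$ | $rN^{\delta}$ | $N^{-\delta}/4$ | the next, one per element |
| $D$ | $rN^{-5\delta}$ | $1$ | the single top level |

We have $N\le n\le3N$, and the input has $O(n^2\log n)$ bits.

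Run the algorithm on the uniform matroid of rank $r$, and let $\alpha$ be its output. Let $\mathcal Q$ consist of all singletons and all queried sets of size at most $r$, so that $|\mathcal Q|\le N^{k+1}$. The algorithm also outputs $\alpha$ on every matroid of rank at most $r$ in which the sets of $\mathcal Q$ are independent. Such a matroid has no loops, so it has $\mathrm{OPT}\ge\rho_1=p\ge1/N$.

*Case 1: level $j(\alpha)$ lies in $S$.* Keep the uniform matroid. By Lemma 4, $U_P(\alpha)\le p+2N^{-4}\le2p$. The expected number of nonzero elements in $S\cup B$ is $rN^{-8\delta}+r/4\le r/3$, and $|D|\le r/3$. Markov's inequality gives $\rho_b\ge|D|/2$. The ratio is therefore at least
$$\frac{|D|}{4p}=\frac{N^{1+3\delta}}4>n^{1+\delta}.$$

*Case 2: level $j(\alpha)$ is $\{e\}$ with $e\in B$.* Apply Lemma 3 with exponent $k+1$, $\gamma=1/10$, $V=S$, target $\{e\}$ and $\lambda=rN^{-8\delta}$. Here $\ell=40(k+1)$, so $(r/\lambda)^\ell=N^{1/2}=rN^{-4\gamma}$ and (1) holds.

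*Case 3: level $j(\alpha)$ is $D$.* Apply Lemma 3 with exponent $k+1$, $\gamma=\delta$, $V=B$, target $D$ and $\lambda=r/4$. Condition (1) reads $4^\ell\le N^\delta$, which holds for large $N$.

In Cases 2 and 3, all of $V$ lies below level $j(\alpha)$, so the new matroid has $\rho_{j(\alpha)}\le N^{-4}$. Thus $U_P(\alpha)\le3N^{-4}$, and the ratio is at least $N^3/3>n^{1+\delta}$. ∎

*Remark 1.* As in [PSX26, Remark 4], each outcome $\Lambda^j$ can be replaced by a mixture of $\Lambda$ and $\Lambda^b$ with mean $\Lambda^j$. Whenever some grade is nonnegative, we have $\alpha\Lambda\ge1\ge\tau_i(\alpha)$ for all $i$. So the nonnegative grades, their surrogates and the expected rewards in Lemma 4 do not change. The lower bound therefore also holds with two nonzero outcomes per element and three outcome values in total.

### 4.2 Outcome Values Zero and One

*Proof of Theorem 3.* Suppose that the algorithm makes at most $n^k$ calls. Take $N,r,p,S$ as in the previous proof and let $E:=S+e$. Each $i\in S$ has cost $0$, and it has value $1$ with probability $p$ and value $0$ otherwise. The element $e$ always has value $1$ and has cost $c:=1/(8N)$.

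Let $T:=\{i\in S:X_i=1\}$, $a:=\mathbb E[\operatorname{rank}(T)]$ and $\rho:=\Pr[e\notin\operatorname{span}(T)]$. We have $U_P(0)=a$ and $\tau_e(\alpha)=\alpha-c$. By Lemma 1, $U_P(\alpha)\le a$ for $\alpha<c$. For $\alpha\ge c$ we have $U_P(\alpha)\le(1-c)(a+\rho)$, and Lemma 1 with $e$ first in the order gives equality at $\alpha=c$.

Let $\alpha$ be the output on the uniform matroid of rank $r$.

If $\alpha<c$, keep this matroid. There $a\le N$ and $\rho\ge1/2$, so $\mathrm{OPT}\ge(1-c)(1+4c)a\ge(1+c)a$.

If $\alpha\ge c$, apply Lemma 3 as in Case 2. The new matroid has no loops, so $a\ge1/2$, and it has $\rho\le N^{-4}$. Hence $U_P(\alpha)\le(1-c/2)a$, while $\mathrm{OPT}\ge a$.

In both cases the ratio is at least $1+c/2>1+1/(16n)$. ∎

## 5 Computing a Protected Set without Sampling

We now prove Theorem 4. We treat $n$ as an upper bound on $|E|$, so we may assume that it is a power of two and at least $32$. If $\lambda\le1/2$, then $F=\varnothing$ works, because $\Pr[T\neq\varnothing]\le\lambda$. So let $\lambda>1/2$.

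We first make the probabilities equal. Move the at most $2\lambda$ elements with $p_i>1/2$ from $S$ to an initial set $F$. Replace each remaining $i\in S$ by $\lceil2np_i\rceil$ parallel copies, each of probability $1/n$. Some copy is present with probability at least $1-\exp(-2p_i)\ge p_i$. It therefore suffices to solve the new instance and then replace the copies in $F$ by their originals. From now on,
$$p_i=1/n\ \text{ for all } i\in S,\qquad |S|\le\min\{n^2,\,4n\lambda\}.$$

Let $x$ be the power of $1/2$ with $(2n^2)^{2/\ell}\le nx<2(2n^2)^{2/\ell}$. Then $1/n\le x\le1/2$.

A *cover* of a family $\mathcal P$ of subsets of $S$ is a family $\mathcal C$ such that each member of $\mathcal P$ contains a member of $\mathcal C$. Let $\operatorname{cov}(\mathcal P)$ be the minimum of $\sum_{C\in\mathcal C}x^{|C|}$ over all covers. In an optimal cover, every member is contained in a member of $\mathcal P$.

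### 5.1 Ears

Given sets $F$ and $K$, an *ear* is a set $A\subseteq S\setminus K$ with $|A|\le\ell$ that is independent over $F$ and minimally dependent over $F\cup K$. For nonempty $I\subseteq S$, define
$$\mathcal P_I:=\{A\setminus I: A\text{ is an ear and }A\supseteq I\}.$$
The next lemma shows that if $F$ is not protected, then some $K$ has many ears relative to its size.

**Lemma 5.** Suppose that $e\notin S\cup\operatorname{span}(F)$ and $\Pr[e\in\operatorname{span}(F\cup T)]>1/2$. Then some nonempty set $K$ satisfies
$$x\sum_{i\in S}\operatorname{cov}(\mathcal P_{\{i\}})\ge|K|/12 .$$

*Proof.* We work in $\mathcal M/F$, keeping the elements of $F$ as loops. For $R\subseteq S$, let $K(R)$ be the connected component of $e$ in the restriction to $R+e$. It is monotone in $R$.

Let $R$ contain each element of $S$ independently with probability $z$, and put $\varphi(z):=\mathbb E|K(R)|-1$. A spanned nonloop lies in a circuit with another element, so $\varphi(1/n)>1/2$. Also $\varphi(x)\le n^2$. Hence some $z\in[1/n,x]$ satisfies
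$$z\varphi'(z)\le(\ell/2)\varphi(z),$$
since otherwise $\varphi(x)\ge\varphi(1/n)(nx)^{\ell/2}>n^2$. Fix this $z$.

Put $J_i:=K(R+i)\setminus K(R-i)$. This set is nonempty exactly when $i\in K(R+i)$. Therefore
$$\varphi(z)=z\sum_i\Pr[J_i\ne\varnothing]\qquad\text{and}\qquad\varphi'(z)=\sum_i\mathbb E|J_i|.$$
By Markov's inequality, $z\sum_i\Pr[|J_i|>\ell]\le\varphi(z)/2$. Let $\mathcal E_i$ be the event that $i\notin R$ and $1\le|J_i|\le\ell$. The set $J_i$ does not depend on whether $i\in R$, and $z\le1/2$. So
$$z\sum_i\Pr[\mathcal E_i]\ge\varphi(z)/4\ge\mathbb E|K(R)|/12.$$
Thus $K(R)$ has a possible value $K$ with
$$z\sum_i\Pr[\mathcal E_i\mid K(R)=K]\ge|K|/12.\tag{2}$$

Call a set $A$ disjoint from $K$ *skew* if $\operatorname{rank}(A\mid K)=\operatorname{rank}(A)$. Subsets of skew sets are skew. The event $K(R)=K$ says that $K-e\subseteq R$ and that $R\setminus K$ is skew. The second condition is decreasing in $R\setminus K$. By Harris's inequality [Har60], an increasing and a decreasing event are nonpositively correlated under a product measure. Hence
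$$\Pr[C\subseteq R\mid K(R)=K]\le z^{|C|}\le x^{|C|}\qquad\text{for all }C\subseteq S\setminus K.\tag{3}$$

Suppose that $K(R)=K$ and $\mathcal E_i$ occurs. Then $K\cup J_i$ is connected, so $J_i$ is not skew. A basis of $J_i$ is therefore dependent over $K$, and it contains an ear $A$. Since $A\subseteq(R\setminus K)+i$ and $A$ is not skew, we have $i\in A$. So $R$ contains the member $A-i$ of $\mathcal P_{\{i\}}$.

By (3) and a union bound over an optimal cover, $\Pr[\mathcal E_i\mid K(R)=K]\le\operatorname{cov}(\mathcal P_{\{i\}})$. The lemma now follows from (2) and $z\le x$. ∎

### 5.2 Thin Families and Greedy Packing

Identify $S$ with a subset of the field of order $n^2$, and fix a set of $xn^2$ field elements. For each polynomial of degree less than $2\ell$, take the set of all $i\in S$ that it maps into the fixed set. This gives a list $\Omega$ of $n^{4\ell}$ subsets of $S$. For a uniform $Z\in\Omega$, we have $\Pr[P\subseteq Z]=x^{|P|}$ whenever $P\subseteq S$ and $|P|\le2\ell$.

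Let $\mathcal G$ be a family of subsets of $S$, each of size at most $\ell$. The *load* of a set $C$ is
$$\sum_{P\in\mathcal G,\ P\supseteq C}x^{|P\setminus C|}.$$
We call $C$ *saturated* if its load is at least $1$. In particular, all members of $\mathcal G$ are saturated.

The family $\mathcal G$ is *thin* if it can be built one set at a time so that no subset of the next set is saturated just before it is added. In a thin family, every load is less than $2$. Put $\theta:=2^{-\ell-3}$.

**Lemma 6.** Let $\mathcal G$ be thin and let $\mu:=\sum_{P\in\mathcal G}x^{|P|}$.

1. The sum of $x^{|C|}$ over all saturated $C$ is at most $2^\ell\mu<2^{\ell+1}$.
2. Let $\mathcal E$ be an event on $\Omega$ with $\Pr[\mathcal E\mid P\subseteq Z]\ge1/2$ for all $P\in\mathcal G$. Then with probability at least $\theta\mu$, the event $\mathcal E$ occurs and $Z$ contains a member of $\mathcal G$.

*Proof.* A saturated $C$ satisfies $x^{|C|}\le\sum_{P\in\mathcal G,\,P\supseteq C}x^{|P|}$. Each $P$ has at most $2^\ell$ subsets, and $\mu$ is the load of $\varnothing$. This proves part 1.

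For part 2, let $\xi$ count the members of $\mathcal G$ contained in $Z$. Grouping pairs of members by their intersection gives
$$\mathbb E[\xi^2]\le\sum_{P\in\mathcal G}x^{|P|}\sum_{C\subseteq P}\operatorname{load}(C)\le2^{\ell+1}\mu.$$
Also $\mathbb E[\xi\mathbf 1_{\mathcal E}]\ge\mu/2$. The Cauchy–Schwarz inequality gives $\Pr[\mathcal E,\ \xi>0]\ge\theta\mu$. ∎

An *item* is a nonempty set $I\subseteq S$ with $|I|\le\ell$, and its *weight* is $x^{|I|}$. Several items may be equal as sets. Put
$$u:=2^{\ell^2}n^{\ell+2},\qquad\kappa:=2^{-\ell}\theta,\qquad\beta:=13\ell(1+\log_2u)/\kappa .$$
The next lemma either finds a small set that makes many items dependent, or certifies that no set does much better.

**Lemma 7.** Suppose we are given a set $W$ and items that are independent over $W$, of total weight at most $ux^\ell$. In polynomial time one can do one of the following.

1. Return a nonempty set $H\subseteq S$, independent over $W$, such that the items dependent over $W\cup H$ weigh at least $|H|/\beta$.
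2. Certify that, for every set $K$, the items dependent over $W\cup K$ weigh at most $\kappa|K|/13$.

*Proof.* Split the items into at most $u$ copies of weight $x^\ell$. In each round, greedily choose a maximal collection of pairwise disjoint remaining copies whose union $H$ is independent over $W$. Every remaining copy, chosen or not, is then dependent over $W\cup H$. If the remaining copies weigh at least $|H|/\beta$, return $H$. Otherwise delete the chosen copies and continue.

Suppose that nothing is returned. Each round deletes at least $|H|/\ell$ copies, which is more than a fraction $\eta:=\beta x^\ell/\ell$ of those remaining. So there are at most $(1+\log_2u)/\eta$ rounds.

In each round, $\operatorname{rank}(H\mid W\cup K)\ge|H|-|K|$. By subadditivity, at most $|K|$ of the chosen copies are dependent over $W\cup K$. Over all rounds, such copies weigh at most $|K|x^\ell(1+\log_2u)/\eta=\kappa|K|/13$. ∎

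### 5.3 The Algorithm

The algorithm maintains the set $F$, a set $H_Z$ for each $Z\in\Omega$, and a forest of items. Each item $I$ carries a thin family $\mathcal G_I$. Initially the items are the roots $\{i\}$ for $i\in S$, and all $H_Z$ and $\mathcal G_I$ are empty.

Write $Z^+:=F\cup Z\cup H_Z$. An item is *blocked at $Z$* if it is dependent over $Z^+$. All sets only grow, so a blocked item stays blocked. Probabilities below are over $Z\in\Omega$ and are computed by enumeration.

**Algorithm 1.** Apply the following rules until none applies, and then output $F$.

- **Pack.** For some $Z$, apply Lemma 7 to $W=Z^+$ and the items not blocked at $Z$. If it returns $H$, add $H$ to $H_Z$.
- **Grow.** Take an item $I$ and a set $P\subseteq S\setminus I$ with $|I|+|P|\le\ell$. If $\Pr[I\text{ is blocked}\mid P\subseteq Z]\ge1/2$ and no subset of $P$ is saturated in $\mathcal G_I$, add $P$ to $\mathcal G_I$. For each nonempty $C$ that becomes saturated, create the child $I\cup C$ of $I$.
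- **Protect.** If an item $I$ is independent over $F$ and $\Pr[I\text{ is blocked}]\ge\theta$, add $I$ to $F$.

*Proof of Theorem 4.*

*Running time.* By Lemma 6, the children of an item weigh at most $2^{\ell+1}$ times as much as the item. The forest has depth at most $\ell-1$. So the total weight never exceeds
$$\Gamma:=2^{\ell^2}x|S|\le ux^\ell .$$
In particular, Lemma 7 applies and there are at most $u$ items. Grow is used at most $(|S|+1)^\ell$ times per item, Pack at most $|S|$ times per $Z$, and Protect at most $|S|$ times. The bounds on time and oracle calls follow.

*Size of $F$.* Each use of Pack at $Z$ newly blocks items of weight at least $|H|/\beta$. So the final set $H_Z^*$ has at most $\beta\Gamma$ elements. Consider the potential
$$\Phi(F):=\mathbb E[\operatorname{rank}(Z\cup H^*_Z\mid F)]\le(1+\beta)\Gamma.$$
For every set $A$ we have
$$\operatorname{rank}(A\mid F)-\operatorname{rank}(A\mid F\cup I)=\operatorname{rank}(I\mid F)-\operatorname{rank}(I\mid F\cup A).\tag{4}$$
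Hence each use of Protect lowers $\Phi$ by at least $\theta$. It follows that
$$|F|\le2\lambda+\ell(1+\beta)\Gamma/\theta=O_\ell(n^{4/\ell}\log n)\,\lambda.$$

*Correctness.* Suppose that the final $F$ violates the second statement of the theorem, and take $K$ from Lemma 5. Say that an item is *hit at $Z$* if it is independent over $Z^+$ and dependent over $Z^+\cup K$. Let $a(I)$ be the expected weight of the hit items in the subtree of $I$, including $I$ itself. Since Pack does not apply,
$$\sum_{i\in S}a(\{i\})\le\kappa|K|/13.\tag{5}$$
We prove by induction from the leaves that every item satisfies
$$a(I)\ge\kappa\,x^{|I|}\operatorname{cov}(\mathcal P_I).\tag{6}$$
Summing (6) over the roots and using Lemma 5 then contradicts (5).

If $\mathcal P_I$ is empty, then (6) is trivial. Otherwise $I$ lies in an ear, so it is independent over $F$. Since Protect does not apply, $\Pr[I\text{ is blocked}]<\theta$. Apply part 2 of Lemma 6 to $\mathcal G_I$ and the event that $I$ is blocked. It shows that $\varnothing$ is not saturated in $\mathcal G_I$.

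Let $\mathcal P'$ consist of the sets $P\in\mathcal P_I$ with $\Pr[I\text{ is blocked}\mid P\subseteq Z]<1/2$. Since Grow does not apply, every other $P\in\mathcal P_I$ contains a saturated set $C$, which is nonempty. Then $I\cup C$ is a child of $I$, and $P\setminus C\in\mathcal P_{I\cup C}$. Adding $C$ to each member of an optimal cover of $\mathcal P_{I\cup C}$ covers all such $P$. Therefore
$$\operatorname{cov}(\mathcal P_I)\le\operatorname{cov}(\mathcal P')+\sum_{I\cup C\text{ child of }I}x^{|C|}\operatorname{cov}(\mathcal P_{I\cup C}).\tag{7}$$

Build a thin subfamily $\mathcal G\subseteq\mathcal P'$ greedily until no set can be added, and let $\mu:=\sum_{P\in\mathcal G}x^{|P|}$. Its saturated sets cover $\mathcal P'$, so $\mu\ge2^{-\ell}\operatorname{cov}(\mathcal P')$ by Lemma 6.

By the same lemma, with probability at least $\theta\mu\ge\kappa\operatorname{cov}(\mathcal P')$, the item $I$ is not blocked and $Z$ contains some $P\in\mathcal G$. In that event, $I\cup P$ is minimally dependent over $F\cup K$, so $I$ is dependent over $F\cup K\cup P$. Thus $I$ is hit.

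So $I$ itself contributes at least $\kappa x^{|I|}\operatorname{cov}(\mathcal P')$ to $a(I)$. Adding the inductive bounds for its children and using (7) proves (6). ∎

## 6 From Protected Sets to Linear Contracts

We delete all loops. For a threshold $t\ge0$, define the *surplus*
$$g_i(t):=\big(\mathbb E[(X_i-t)^+]-c_i\big)^+.$$
If $g_i(t)>0$, put $\alpha_i(t):=c_i/\mathbb E[(X_i-t)^+]<1$. The next lemma shows that this contract earns the surplus of $i$ whenever $i$ is not spanned too early.

**Lemma 8.** Let $g_i(t)>0$ and $A_i:=\{j: g_j(t)>0,\ \alpha_j(t)<\alpha_i(t),\ X_j>t\}$. Then
$$U_P(\alpha_i(t))\ge g_i(t)\Pr[i\notin\operatorname{span}(A_i)].$$

*Proof.* If $c_i=0$, then $U_P(0)\ge\mathbb E[X_i]\ge g_i(t)$. Otherwise put $\alpha:=\alpha_i(t)$, so that $\tau_i(\alpha)=\alpha t$. Almost surely, $Y_j(\alpha)>\alpha t$ implies $X_j>t$ and $\alpha\,\mathbb E[(X_j-t)^+]>c_j$, and hence $j\in A_i$.

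Break ties in favor of $i$. Then FRUGAL returns $i$ whenever $X_i>t$ and $i\notin\operatorname{span}(A_i)$. The set $A_i$ is independent of $X_i$, so Lemma 1 gives
$$U_P(\alpha)\ge(1-\alpha)\,\mathbb E[(X_i-t)^+]\Pr[i\notin\operatorname{span}(A_i)].$$
Finally, $(1-\alpha)\mathbb E[(X_i-t)^+]=g_i(t)$. ∎

*Proof of Theorem 2.* Take $\ell:=\lceil8/\varepsilon\rceil$, so that Theorem 4 gives $L=O_\varepsilon(n^\varepsilon)$. Let $\mathrm{Wel}$ be the agent's utility at $\alpha=1$, that is, the maximum of expected reward minus expected cost. The agent's utility is never negative, so $\mathrm{OPT}\le\mathrm{Wel}$.

For $\sigma>0$ and $t\ge0$, define
$$B_t:=\{i:g_i(t)\ge\sigma\},\qquad S_t:=\{i:0<g_i(t)<\sigma\},\qquad\lambda_t:=\sum_{i\in S_t}\Pr[X_i>t].$$
These are piecewise constant in $t$, with polynomially many rational breakpoints. Where $g_i$ is positive, its derivative is $-\Pr[X_i>t]$, apart from finitely many points. Hence $\int_0^\infty\lambda_t\,dt\le n\sigma$.

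Almost surely, $Y_j(1)>t$ implies $X_j>t$ and $g_j(t)>0$. By Proposition 5,
$$\mathrm{Wel}=\int_0^\infty\mathbb E\big[\operatorname{rank}\{j:Y_j(1)>t\}\big]\,dt\le\int_0^\infty\big(\operatorname{rank}(B_t)+\lambda_t\big)\,dt.$$
Call $\sigma$ *successful* if $\operatorname{rank}(B_t)>L\lambda_t$ for some $t$. This can be tested with $O(n^2)$ oracle calls, because the sets $B_t$ are nested. If $\sigma$ is not successful, then
$$\mathrm{Wel}\le(L+1)n\sigma.\tag{8}$$

Let $g^*:=\max_ig_i(0)\le\mathrm{Wel}$. If $g^*=0$, then (8) holds for every $\sigma>0$, so $\mathrm{OPT}=0$ and any contract is optimal. Otherwise start with the unsuccessful value $\sigma=2g^*$ and halve it until it is successful. By (8), this takes $O(\log(nL))$ steps and ends with $\sigma\ge\mathrm{Wel}/(2(L+1)n)$.

Fix $t$ with $\operatorname{rank}(B_t)>L\lambda_t$. Apply Theorem 4 to $S_t$ and $T:=\{j\in S_t:X_j>t\}$. The resulting set $F$ has fewer than $\operatorname{rank}(B_t)$ elements, so $B_t\not\subseteq\operatorname{span}(F)$. Choose $i\in B_t\setminus\operatorname{span}(F)$ with the smallest $\alpha_i(t)$, and output $\alpha_i(t)$.

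By this choice, $A_i\subseteq T\cup\operatorname{span}(F)$. So $i$ is spanned by $A_i$ with probability at most $1/2$, and Lemma 8 gives
$$U_P(\alpha_i(t))\ge\frac\sigma2\ge\frac{\mathrm{Wel}}{4(L+1)n}\ge\frac{\mathrm{OPT}}{4(L+1)n}.\qquad∎$$

## 7 Estimating the Optimal Utility

The paper [PSX26] also considers computing the number $\mathrm{OPT}$. For deterministic algorithms, estimating this number is easier than finding a contract.

**Corollary 6.** The value $\mathrm{OPT}$ can be approximated within a factor $O(n)$ in deterministic polynomial time.

*Proof.* Protected sets $F\subseteq E$ with $L=2$ always exist. Start with $F=\varnothing$ and keep adding any element that violates the second statement of Theorem 4. By (4), each addition lowers $\mathbb E[\operatorname{rank}(T\mid F)]\le\lambda$ by more than $1/2$. The proof of Theorem 2 does not use $F\subseteq S$, so it gives
$$\mathrm{Wel}/(12n)\le\mathrm{OPT}\le\mathrm{Wel}.$$

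It remains to estimate $\mathrm{Wel}$, for which we use the standard ex ante relaxation. For each positive value $z$ of $Y_i(1)$, take a variable $0\le y_{i,z}\le\Pr[Y_i(1)=z]$. Maximize $\sum_{i,z} z\,y_{i,z}$ subject to $(\sum_zy_{i,z})_{i\in E}$ lying in the matroid polytope. This linear program is solvable in deterministic polynomial time, and its value is at least $\mathrm{Wel}$.

For the converse, we use the correlation gap of matroids [Yan11]. If elements are active independently with marginals $y$ in the matroid polytope, then for weights $w\ge0$ the best independent set of active elements has expected weight at least $(1-1/\mathrm e)\,w\cdot y$. Activate $i$ with probability $y_{i,z}/\Pr[Y_i(1)=z]$ when $Y_i(1)=z$, and let $w_i$ be the mean of $Y_i(1)$ given activation. This shows that $\mathrm{Wel}$ is at least $1-1/\mathrm e$ times the value of the program. ∎

By Theorem 1, no deterministic polynomial-time algorithm in the oracle model finds a contract within this factor. Our lower bounds use general oracle matroids. They do not determine the deterministic ratio for graphic matroids or for matroids given by a matrix.
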